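\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\ff}{\mathrm{f}}
\newcommand{\cw}{c_{\mathrm{worst}}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\hinf}[1]{\|#1\|_{\mathcal{H}_\infty}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Data-Driven Robust Control from a Multisine Experiment: Suboptimality Bounds at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
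\maketitle

\begin{abstract}
For single-output plants under a small-noise condition, Guo, Jiang, Jones and Ferrari-Trecate bounded the suboptimality gap of a data-driven minmax controller by a quantity of order $\delta$, the output noise level. We give an experiment of amplitude $\bar u$ and a convex scheme whose gap is bounded at every noise level and is $O(\delta^2)$ as $\delta\to0$. The result covers minimal MIMO plants with a known order bound and a past window no shorter than the observability index. If no pole lies outside the unit circle, an experiment of length quadratic in the horizon gives a model error of at most $47\sqrt p\,\delta/\bar u$ for $p$ outputs, whatever the horizon and the conditioning of the plant.

For such plants we also find the best worst-case gap over all experiments of length $T$ and all controllers, when the noise may depend on the input. It has order $p\delta^2\ell+p\rho^2(\delta/\bar u)^2(1+\ell^2/T)$. Here the order bound (at least two) and the number of inputs are fixed, both windows have a large length $\ell$, the free-response gain is at most one, and $\rho^2$ bounds the optimal cost and the input energy behind the recent trajectory. The matching upper bound needs the rate to be at most $\rho^2$ and $T$ to exceed a constant multiple of $\ell$.
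\end{abstract}

\section{Introduction}
A controller computed from noisy records is suboptimal for the plant that produced them. The size of the loss depends on two design choices: the experiment and the use made of its data.

Many data-driven controllers predict trajectories through the fundamental lemma \cite{willems}. Robust versions come with stability guarantees \cite{berberich} or with bounds on the realized cost \cite{huang}. The work closest to ours is that of Guo, Jiang, Jones and Ferrari-Trecate \cite{guo}. They prescribe a random experiment and a minmax regulation problem over a window of length $L$, and bound the gap by a computable quantity of order $\delta$ \cite[Theorem 16]{guo}. Their theorem concerns one output at a time. It needs a past window exactly equal to the observability index, at least $4L^2+L$ samples, and noise that is small relative to the least singular value of a data matrix. Their minmax problem is solved by an iteration with no convergence guarantee. They name input design for sharper bounds, and schemes with a smaller gap, as future work.

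Later prediction error bounds cover MIMO plants, but require a signal-to-noise condition \cite{kaviani} or a bound on the distance between behavioral subspaces \cite{jin}. Lower bounds for data-driven predictive control are given in \cite{he} for measured states, Gaussian noise and Gaussian excitation. It is also known that certainty-equivalent control can have a gap quadratic in the model error \cite{mania}. These works do not determine the gap that the best experiment can achieve under bounded noise, nor its dependence on the horizon and the experiment length.

In worst-case identification, quadratic sample complexity in the $\mathcal H_\infty$ norm is known for finite impulse responses \cite{hwg} and for rational models with poles in a fixed region \cite{hpw}. Poles on the unit circle are handled in \cite{sbr} by learning a prefilter. There the noise cannot react to recent inputs, and the constants depend on the Jordan structure of the plant. We borrow the prefilter from \cite{sbr}, and from adaptive signal recovery \cite{hjno} the idea of commuting a learned filter with an ideal one. Learning autoregressive filters from sinusoidal experiments appears in \cite{lee}, and Rudin--Shapiro multisines appear in \cite{boyd}.

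This paper makes three contributions.
\begin{itemize}
\item We give a deterministic single-trajectory experiment and a convex estimator for minimal MIMO plants with a known order bound (Theorem~\ref{thm:pred}). If no pole lies outside the unit circle, the model error bound is the same for all plants. It is also independent of the horizon when the experiment length is quadratic in the horizon. Poles outside the circle contribute an explicit factor that is exponential in the horizon.
\item For any past window no shorter than the observability index, we bound the gap of a convex minmax scheme with no small-noise condition (Theorem~\ref{thm:main}). The bound is $O(\delta^2)$. For single-output plants of known order and small noise, as in \cite{guo}, an $O(\delta^2)$ bound can be computed from the data alone.
\item For fixed order and input dimension, and on the class and parameter range of Theorem~\ref{thm:lower}, no experiment and controller improve our bound by more than a constant factor. With input-dependent noise, white excitation loses a factor of order $L/\log T$ in one of the terms.
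\end{itemize}

Section~\ref{sec:prob} states the problem. Section~\ref{sec:pred} treats prediction and Section~\ref{sec:control} treats control. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:ext} adds output constraints.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\mathcal B(y,s)$ for a closed Euclidean ball. The $n$-th largest singular value is $\sigma_n$, taken to be zero if it does not exist. The vector $x_{[s,t]}$ stacks $x_s,\dots,x_t$. The variable $z$ is the delay, so $F(z)=\sum_kF_kz^k$ acts on a signal starting at time $0$ by $(Fx)_t=\sum_{k\le t}F_kx_{t-k}$. For a scalar polynomial, $\hinf{\psi}=\max_{|z|=1}|\psi(z)|$, and $\|\psi x\|\le\hinf{\psi}\|x\|$.

\section{Preliminaries and Problem Formulation}\label{sec:prob}
\subsection{Preliminaries: Toeplitz description of the plant}
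The unknown plant has a minimal realization
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
with $m$ inputs, $p$ outputs and $n_x$ states. Its impulse response is $h(z)=D+zC(I-zA)^{-1}B$. A \emph{recent} trajectory consists of a past part $(u_\pp,y_\pp)$ of length $l_\pp$ and a future part $(u_\ff,y_\ff)$ of length $l_\ff$. Let $L=l_\pp+l_\ff$. The matrix $\mathcal O_\pp$ stacks $C,\dots,CA^{l_\pp-1}$, and $\mathcal O_\ff$ stacks $CA^{l_\pp},\dots,CA^{L-1}$. A separate \emph{historical} trajectory is recorded beforehand.

\begin{assumption}\label{ass:basic}
An integer $n\ge n_x$ is known. The length $l_\pp$ is at least the observability index, that is, $\mathcal O_\pp$ has full column rank. Every historical or recent measurement is $\hat y_t=y_t+w_t$ with $\|w_t\|_\infty\le\delta$, for a known $\delta>0$.
\end{assumption}

Any $l_\pp\ge n$ is admissible. The noise is otherwise arbitrary and may depend on the inputs.

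Set $r=\max\{L,n\}$ and $N=r+L$, so that $N=2L$ when $n\le L$. Let $\mathcal T(F)$ be the lower triangular block Toeplitz matrix formed from the first $N$ coefficients of $F$. Let $R=[A^{r-1}B\ \cdots\ B]$, and let $v$ be the least-norm vector for which $Rv$ is the state at the start of the past window. The recent trajectory is then the last part of the response from rest to $(v,u_\pp,u_\ff)$. The last $L$ block rows of $\mathcal T(h)$ give
\begin{equation}\label{eq:blocks}
\begin{bmatrix}y_\pp\\ y_\ff\end{bmatrix}
=\begin{bmatrix}H_\pp&K_\pp&0\\ H_\ff&K_\ff&G\end{bmatrix}
\begin{bmatrix}v\\u_\pp\\u_\ff\end{bmatrix},
\qquad H_\pp=\mathcal O_\pp R,\quad H_\ff=\mathcal O_\ff R.
\end{equation}
Thus $y_\ff(u_\ff)=y^0+Gu_\ff$, where $y^0=H_\ff v+K_\ff u_\pp$.

\begin{definition}
With $\lambda_1,\dots,\lambda_{n_x}$ the eigenvalues of $A$, let
\[
\kappa=\|\mathcal O_\ff\mathcal O_\pp^\dagger\|,\qquad
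E=\big(\|v\|^2+\|u_\pp\|^2\big)^{1/2},\qquad
M=\prod_{k}\max\{1,|\lambda_k|\}^N .
\]
\end{definition}

The number $\kappa$ is the gain of free responses from the past window to the future one. By \eqref{eq:blocks},
\begin{equation}\label{eq:kappa}
\|H_\ff\xi\|\le\kappa\|H_\pp\xi\|\quad\text{for all }\xi .
\end{equation}
The number $E^2$ is the input energy that produces the past window from rest. We have $M=1$ whenever no pole lies outside the unit circle, even if there are repeated poles on it.

\subsection{Problem formulation: experiment and controller}
Given a reference $\yr$ and a nonempty closed convex set $\mathcal U$, define
\[
c(u_\ff)=\|u_\ff\|^2+\|y_\ff(u_\ff)-\yr\|^2,\qquad c^*=c(u_\ff^*)=\min_{u_\ff\in\mathcal U}c(u_\ff).
\]
We first choose historical inputs with $\|u_t\|_\infty\le\bar u$. Some such limit is needed, since scaling the input would otherwise remove the effect of historical noise. We then choose $\check u_\ff\in\mathcal U$ from the historical data and $(u_\pp,\hat y_\pp,\yr)$. The goal is a small gap $c(\check u_\ff)-c^*$. The regulation problem of \cite{guo} is the case $\yr=0$, $\mathcal U=\mathbb R^{ml_\ff}$.

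\section{Data-Driven Prediction at an Arbitrary Noise Level}\label{sec:pred}
\subsection{The experiment and the prediction scheme}
Choose an integer $J\in\{1,\dots,N\}$, the number of frequency bands. Let $W=3n^2N$, let $b$ be the least power of two with $2Jb\ge3W$, and put $P=2Jb$. Then $3W\le P<6W$. Define
\[
\omega_k=\pi(2k+1)/P,\qquad 0\le k<P/2 .
\]
For $0\le j<J$, the frequencies $\omega_{jb},\dots,\omega_{jb+b-1}$ lie in the band $I_j=[\pi j/J,\pi(j+1)/J]$.

Let $s_0,\dots,s_{b-1}\in\{\pm1\}$ be the Rudin--Shapiro signs. They satisfy $|\sum_ks_kz^k|\le\sqrt{2b}$ for $|z|=1$ \cite{rudin}. Let $f_1,\dots,f_m$ be the columns of the $m\times m$ discrete Fourier matrix. Their entries have modulus one, and $\sum_\nu f_\nu f_\nu^*=mI$.

\begin{assumption}\label{ass:design}
Starting from any state, the plant is driven successively by the $mJ$ segments
\begin{equation}\label{eq:input}
u^{\nu j}_t=\frac{\bar u}{\sqrt{2b}}\re\Big(f_\nu\sum_{k=0}^{b-1}s_k\,\ee^{\ii\omega_{jb+k}t}\Big),\qquad 0\le t<2P,
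\end{equation}
where $1\le\nu\le m$, $0\le j<J$, and $t$ is the time within the segment.
\end{assumption}

This input has amplitude at most $\bar u$, and its length is
\begin{equation}\label{eq:length}
T_J=2mJP<36\,mn^2NJ .
\end{equation}
Write $y^{\nu j}$ and $\hat y^{\nu j}$ for the true and measured outputs on a segment.

Call a pair $(\psi,q)$ \emph{admissible} if $\psi$ is a real scalar polynomial with $\psi\equiv1\pmod{z^N}$, $q$ is a real $p\times m$ polynomial matrix, and both have degree at most $W$. Let $(\hat\psi,\hat q)$ be an admissible pair that minimizes
\begin{equation}\label{eq:est}
\Phi(\psi,q)=\max_{\nu,j}\big\|(\psi\hat y^{\nu j}-qu^{\nu j})_{[W,2P-1]}\big\|+\delta\sqrt{2pP}\,\hinf{\psi}.
\end{equation}
The objective is a norm of an affine function of the free coefficients, so the minimum is attained. By the bounded real lemma, this is a semidefinite program of size polynomial in $m,p,n,L$.

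Partition $\mathcal T(\hat q)$ as in \eqref{eq:blocks}, and mark its blocks with hats. Define
\begin{equation}\label{eq:ridge}
\eps_0=47\sqrt{\frac{pN}{J}}\,\frac{\delta}{\bar u},\qquad
\hat v=\argmin_\xi\ \|\widehat H_\pp\xi+\widehat K_\pp u_\pp-\hat y_\pp\|^2+\eps_0^2\|\xi\|^2 .
\end{equation}
The prediction is $\hat y_\ff(u_\ff)=\hat y^0+\widehat Gu_\ff$, where $\hat y^0=\widehat H_\ff\hat v+\widehat K_\ff u_\pp$. It uses no knowledge of $\kappa$, $E$ or $M$.

\subsection{Perturbation analysis}
The first lemma gives a filter of small gain that removes all transients. The second shows that the experiment determines short filters stably. They are proved in Appendices~A and~B.

\begin{lemma}\label{lem:filter}
If $n_x\le n$, there is an admissible pair $(\psi^\circ,q^\circ)$ with $\hinf{\psi^\circ}\le2M$ and $q^\circ=\psi^\circ h$. Every trajectory of \eqref{eq:plant} starting at time $0$, from any state, satisfies $(\psi^\circ y-q^\circ u)_t=0$ for $t\ge W$.
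\end{lemma}

\begin{lemma}\label{lem:excite}
Let $F$ be a real $p\times m$ polynomial matrix of degree at most $2W$. Suppose that $\|(Fu^{\nu j})_{[P,2P-1]}\|\le\beta\sqrt P$ for all $\nu,j$. Then
\[
\|\mathcal T(F)\|\le\frac{2\beta}{\bar u}\sqrt{1+\pi N/J}.
\]
If $\beta=0$, then $F=0$.
\end{lemma}

\begin{theorem}\label{thm:pred}
Let Assumptions~\ref{ass:basic} and~\ref{ass:design} hold, and define
\begin{equation}\label{eq:radii}
\eps=M^2\eps_0,\qquad \eta=3M^2(1+\kappa)\big(\delta\sqrt{pl_\pp}+\eps E\big).
\end{equation}
Then $\|\mathcal T(\hat q)-\mathcal T(h)\|\le\eps$ and $\|\hat y^0-y^0\|\le\eta$. In particular,
\[
\|\hat y_\ff(u_\ff)-y_\ff(u_\ff)\|\le\eta+\eps\|u_\ff\|\quad\text{for every }u_\ff .
\]
\end{theorem}

\begin{proof}
The noise on a segment has norm at most $\delta\sqrt{2pP}$. Lemma~\ref{lem:filter} therefore gives $\Phi(\psi^\circ,q^\circ)\le4M\delta\sqrt{2pP}$. Fix a segment, drop its indices, and let $d=\hat\psi y-\hat qu$. The penalty in \eqref{eq:est} bounds $\|\hat\psi w\|$, so
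\[
\|d_{[W,2P-1]}\|\le\Phi(\hat\psi,\hat q)\le\Phi(\psi^\circ,q^\circ)\le4M\delta\sqrt{2pP}.
\]
Put $F=\hat\psi q^\circ-\psi^\circ\hat q$, which has degree at most $2W$. Scalar filters commute, and hence
\[
Fu-\psi^\circ d=\hat\psi\,(q^\circ u-\psi^\circ y).
\]
The right side vanishes for $t\ge2W$. For $t\ge P$, the value $(\psi^\circ d)_t$ involves $d$ only at times at least $W$. Consequently
\[
\|(Fu)_{[P,2P-1]}\|\le 2M\|d_{[W,2P-1]}\|\le8M^2\delta\sqrt{2pP}.
\]
Both filters are $1$ modulo $z^N$, so $F\equiv h-\hat q\pmod{z^N}$. Lemma~\ref{lem:excite} and $J\le N$ now give
\[
\|\mathcal T(h)-\mathcal T(\hat q)\|\le16\sqrt{2(1+\pi)}\,M^2\sqrt{pN/J}\,\delta/\bar u\le\eps .
\]
The same bound holds for every submatrix of this difference.

Next let $\gamma=\delta\sqrt{pl_\pp}+\eps E$ and $\varrho=\widehat H_\pp\hat v+\widehat K_\pp u_\pp-\hat y_\pp$. At $\xi=v$, each of the two terms minimized in \eqref{eq:ridge} is at most $\gamma^2$. Thus $\|\varrho\|^2+\eps_0^2\|\hat v\|^2\le2\gamma^2$, which implies
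\begin{equation}\label{eq:vhat}
\|\varrho\|+\eps\|\hat v\|\le2M^2\gamma .
\end{equation}
By \eqref{eq:blocks},
\begin{align*}
H_\pp(\hat v-v)&=\varrho+(H_\pp-\widehat H_\pp)\hat v+(K_\pp-\widehat K_\pp)u_\pp+(\hat y_\pp-y_\pp),\\
\hat y^0-y^0&=H_\ff(\hat v-v)+(\widehat H_\ff-H_\ff)\hat v+(\widehat K_\ff-K_\ff)u_\pp .
\end{align*}
The first line has norm at most $2M^2\gamma+\gamma\le3M^2\gamma$. By \eqref{eq:kappa} and \eqref{eq:vhat}, the second has norm at most $3\kappa M^2\gamma+2M^2\gamma+\gamma\le\eta$.
\end{proof}

\begin{remark}
For unstable plants with $m\ge2$, no fixed input avoids a model error exponential in $N$. Given the input and $\lambda>1$, choose $g$ with $\sum_t\lambda^{-t}g^\top u_t=0$ and $\|g\|_1=(\lambda-1)\delta/\bar u$. From rest, the plants $x_{t+1}=\lambda x_t\pm g^\top u_t$, $y_t=x_t$, have $|y_t|=|\sum_{s\ge t}\lambda^{t-1-s}g^\top u_s|\le\delta$. Both are consistent with zero measurements, yet their coefficients $h_{N-1}$ differ by $2\lambda^{N-2}g^\top$.
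\end{remark}

\subsection{Data-driven evaluation of the bounds}
To certify a controller, we need computable upper bounds on $\eps$ and $\eta$.

\begin{proposition}\label{prop:radii}
Let Assumptions~\ref{ass:basic} and~\ref{ass:design} hold, let $\overline M\ge M$, and put $\bar\eps=\overline M^2\eps_0$. Suppose that $\sigma:=\sigma_n(\widehat H_\pp)-\bar\eps>0$. Define
\[
\bar\kappa=\frac{\|\widehat H_\ff\|+\bar\eps}{\sigma},\qquad
\overline E=\|u_\pp\|+\frac{\|\hat y_\pp-\widehat K_\pp u_\pp\|+\delta\sqrt{pl_\pp}+\bar\eps\|u_\pp\|}{\sigma},
\]
and $\bar\eta=3\overline M^2(1+\bar\kappa)(\delta\sqrt{pl_\pp}+\bar\eps\overline E)$. Then $\bar\eps\ge\eps$ and $\bar\eta\ge\eta$. If $n=n_x$ and $\overline M$ stays bounded as $\delta\to0$, then $\sigma>0$ for all small $\delta$, and $\bar\eps,\bar\eta=O(\delta)$.
\end{proposition}

\begin{proof}
Weyl's inequality gives $\sigma_n(H_\pp)\ge\sigma$. The matrix $H_\pp$ has rank $n_x\le n$ and kernel $\ker R$. Hence $\|\xi\|\le\|H_\pp\xi\|/\sigma$ for $\xi\perp\ker R$. Every state is $R\xi$ for such a $\xi$, so $\kappa\le\|H_\ff\|/\sigma\le\bar\kappa$. Taking $\xi=v$ and using $H_\pp v=y_\pp-K_\pp u_\pp$ gives $E\le\overline E$. Under the last hypotheses, $\sigma\to\sigma_n(H_\pp)>0$, so $\bar\kappa$ and $\overline E$ stay bounded.
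\end{proof}

One can take $\overline M=1$ if the plant is known to have no pole outside the unit circle. In the single-output setting of \cite{guo}, the order equals the observability index, and no information about the poles is needed.

\begin{proposition}\label{prop:M}
Let Assumptions~\ref{ass:basic} and~\ref{ass:design} hold with $p=1$ and $n=n_x$. Whenever the data pass the test \eqref{eq:test}, the computable number $\overline M$ in \eqref{eq:Mbar} satisfies $\overline M\ge M$. The test is passed for all small $\delta$, and $\overline M\to M$ as $\delta\to0$.
\end{proposition}

The construction and the proof are in Appendix~C.

\section{Robust Control of MIMO Systems with a Quadratic Suboptimality Guarantee}\label{sec:control}
For radii $\bar\eta,\bar\eps\ge0$, define
\begin{align}
\cw(u_\ff)&=\max_{\|\Delta_0\|\le\bar\eta,\ \|\Delta\|\le\bar\eps}\ \|u_\ff\|^2+\|\hat y_\ff(u_\ff)+\Delta_0+\Delta u_\ff-\yr\|^2\notag\\
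&=\|u_\ff\|^2+\big(\|\hat y_\ff(u_\ff)-\yr\|+\bar\eta+\bar\eps\|u_\ff\|\big)^2 .\label{eq:cworst}
\end{align}
The second form follows by aligning the perturbations with the residual, as in robust least squares \cite{elghaoui}. The controller is
\begin{equation}\label{eq:minmax}
\check u_\ff=\argmin_{u_\ff\in\mathcal U}\cw(u_\ff).
\end{equation}
This problem is strongly convex. We call the radii \emph{valid} if $\bar\eta\ge\eta$ and $\bar\eps\ge\eps$. For valid radii, Theorem~\ref{thm:pred} gives $c\le\cw$ everywhere. Zero radii give certainty-equivalent control, which needs no bound on $\kappa$, $E$ or $M$. The main theorem covers both choices.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:design} hold, let $\eps,\eta$ be given by \eqref{eq:radii}, and put $\eps'=\eps+\bar\eps$ and $\eta'=\eta+\bar\eta$. For every $\delta>0$ and all radii $\bar\eta,\bar\eps\ge0$,
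\begin{equation}\label{eq:main}
c(\check u_\ff)-c^*\le\Big(\eta'+\eps'\sqrt{\cw(\check u_\ff)}\Big)^2\le(1+\eps')^2\big(\eta'+\eps'\sqrt{c^*}\big)^2 .
\end{equation}
This has the following consequences.
\begin{enumerate}
\item[(a)] Suppose that $M=1$, $J=N$, $\bar\eta\le\eta$, $\bar\eps\le\eps$ and $\delta\le\bar u/(47\sqrt p)$. Then, with an absolute constant $C_0$,
\begin{equation}\label{eq:uniform}
c(\check u_\ff)-c^*\le C_0\,p\,\delta^2\Big[(1+\kappa)^2\Big(l_\pp+\frac{E^2}{\bar u^2}\Big)+\frac{c^*}{\bar u^2}\Big].
\end{equation}
\item[(b)] For valid radii, the gap is at most the computable number $4\big(\bar\eta+\bar\eps\sqrt{\cw(\check u_\ff)}\big)^2$. This number is $O(\delta^2)$ for the radii of Proposition~\ref{prop:radii}, provided $n=n_x$ and $\overline M$ stays bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $u=\check u_\ff$ and $d=u-u_\ff^*$, and put
\[
e=y_\ff(u)-\yr,\qquad \hat e=\hat y_\ff(u)-\yr,\qquad s=\|\hat e\|+\bar\eta+\bar\eps\|u\| .
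\]
By optimality in \eqref{eq:minmax}, there are subgradients $\xi_1$ and $\xi_2$ of the Euclidean norm, at $\hat e$ and at $u$ respectively, such that
\[
\big(u+s\widehat G^\top\xi_1+s\bar\eps\xi_2\big)^\top d\le0 .
\]
Since $\|\xi_1\|,\|\xi_2\|\le1$ and $\|\widehat G-G\|\le\eps$, this gives $u^\top d\le-s\xi_1^\top Gd+s\eps'\|d\|$. Also $\|\hat e\|\xi_1=\hat e$, so Theorem~\ref{thm:pred} gives $\|e-s\xi_1\|\le\eta'+\eps'\|u\|$. Expanding the quadratic function $c$ at $u$, we obtain
\begin{align*}
c(u)-c^*&=2u^\top d+2e^\top Gd-\|d\|^2-\|Gd\|^2\\
&\le\big(2(e-s\xi_1)^\top Gd-\|Gd\|^2\big)+\big(2s\eps'\|d\|-\|d\|^2\big)\\
&\le(\eta'+\eps'\|u\|)^2+(\eps's)^2\\
&\le\Big(\eta'+\eps'\sqrt{\|u\|^2+s^2}\Big)^2 .
\end{align*}
This is the first inequality in \eqref{eq:main}. The second follows from
\begin{equation}\label{eq:cwbound}
\sqrt{\cw(u)}\le\sqrt{\cw(u_\ff^*)}\le\sqrt{c^*}+\eta'+\eps'\|u_\ff^*\|\le(1+\eps')\sqrt{c^*}+\eta' .
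\end{equation}
In case (a), $\eps=47\sqrt p\,\delta/\bar u\le1$, so the gap is at most $36(\eta+\eps\sqrt{c^*})^2$. Substituting \eqref{eq:radii} gives \eqref{eq:uniform}. In case (b), $\eta'\le2\bar\eta$ and $\eps'\le2\bar\eps$. The rate follows from Proposition~\ref{prop:radii} and \eqref{eq:cwbound}.
\end{proof}

\begin{remark}
The guarantee in \cite{guo} requires $\delta<\sigma_{\min}(\widehat H)/(2l_{\mathrm h})$, where $\widehat H$ is a data matrix with $l_{\mathrm h}>4L$ columns. If the inputs have amplitude $\bar u$, an input row of $\widehat H$ has norm at most $\bar u\sqrt{l_{\mathrm h}}$. The condition therefore forces $\delta<\bar u/(4\sqrt L)$, and it is stricter for poorly conditioned plants. In contrast, \eqref{eq:main} has no threshold, and the threshold for \eqref{eq:uniform} involves neither the horizon nor the conditioning.

For $n\le L$, the choice $J=1$ already gives an $O(\delta^2)$ gap from fewer than $72mn^2L$ samples. The choice $J=N$ uses fewer than $144mn^2L^2$ samples. The excitation condition of \cite{guo} needs at least $m(n_x+1)L^2$. Theorem~\ref{thm:main} concerns a different experiment and controller from those of \cite{guo}, applied to the same control problem and noise model.
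\end{remark}

\section{Lower Bounds for All Experiments and Controllers}\label{sec:lower}
In this section $l_\pp=l_\ff=\ell\ge n\ge2$ and $\mathcal U=\mathbb R^{m\ell}$. An \emph{instance} consists of a plant of order at most $n$, a past window and a reference. Let $\mathcal C(\rho)$ be the class of instances with
\[
M=1,\qquad \kappa\le1,\qquad E\le\rho,\qquad c^*\le\rho^2 .
\]
A \emph{design} applies at most $T$ historical inputs to the plant at rest. It then receives $(u_\pp,\hat y_\pp,\yr)$ and chooses $u_\ff$ by an arbitrary rule. Both stages may be randomized. The historical inputs may depend on earlier measurements, and we call the design \emph{open-loop} if they do not. Its \emph{worst-case gap} is the supremum of the expected gap over $\mathcal C(\rho)$ and over all noises allowed by Assumption~\ref{ass:basic}, including input-dependent ones. Define
\[
\Gamma=p\,\delta^2\ell+p\,\rho^2\frac{\delta^2}{\bar u^2}\Big(1+\frac{\ell^2}{T}\Big).
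\]

\begin{theorem}\label{thm:lower}
There are absolute constants $\ell_0$ and $c_0>0$ such that the following hold for $T\ge\ell\ge\max\{\ell_0,n\}$ and all $\delta,\bar u,\rho>0$.
\begin{enumerate}
\item[(a)] Every design with historical inputs of amplitude at most $\bar u$ has worst-case gap at least $c_0\min\{\rho^2,\Gamma\}$. For open-loop designs this holds already on instances with $\yr=0$.
\item[(b)] Suppose that the historical input entries are i.i.d., either $\mathcal N(0,\bar u^2)$ or uniform on $\{\pm\bar u\}$. Then, already on instances with $\yr=0$, the worst-case gap is at least
\[
c_0\,\rho^2\min\Big\{1,\ p\,\frac{\delta^2}{\bar u^2}\,\frac{\ell}{\log T}\Big\}.
\]
\item[(c)] If $T\ge144mn^2\ell$ and $\Gamma\le\rho^2$, the scheme \eqref{eq:minmax} with a suitable $J$ and valid radii has worst-case gap at most $C(m,n)\,\Gamma$. The constant depends only on $m$ and $n$.
\end{enumerate}
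\end{theorem}

\begin{proof}
Parts (a) and (b) are proved in Appendix~D. For (c), we have $N=4\ell$. Take
\[
J=\min\big\{N,\lfloor T/(36mn^2N)\rfloor\big\}\ge1 .
\]
Then $T_J\le T$ by \eqref{eq:length}, and $N/J\le\max\{1,72mn^2N^2/T\}$. The radii $\bar\eps=\eps_0$ and $\bar\eta=6(\delta\sqrt{p\ell}+\eps_0\rho)$ are valid on $\mathcal C(\rho)$. Both $\bar\eps^2\rho^2$ and $\bar\eta^2$ are at most an absolute constant times $mn^2\Gamma$. Since $\Gamma\le\rho^2$, the factor $1+\eps'$ is bounded in terms of $m$ and $n$. Now apply \eqref{eq:main}.
\end{proof}

In the range of (c), for fixed $m$ and $n$, the optimal worst-case gap therefore has order $\Gamma$. Its first term comes from the noise on the past window and remains even if the plant is known. Its second term is the cost of not knowing the plant. That term is free of the horizon exactly when $T$ is at least of order $\ell^2$, and longer experiments improve it only by a constant factor. By (b), white excitation needs a length exponential in $\ell$ to reach the same level for small $\delta$.

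\section{Extension to Output Constraints}\label{sec:ext}
Suppose that $y_\ff$ must lie in a closed convex set $\mathcal Y$. As in \cite{guo}, we require the whole prediction ball to be feasible, and add to \eqref{eq:minmax} the constraint
\begin{equation}\label{eq:safe}
\mathcal B\big(\hat y_\ff(u_\ff),\ \bar\eta+\bar\eps\|u_\ff\|\big)\subset\mathcal Y .
\end{equation}
Each half-space containing $\mathcal Y$ gives a second-order cone constraint, so the problem remains convex. In this section $u_\ff^*$ and $c^*$ refer to the true problem with both constraints. The resulting guarantee is linear in the radii.

\begin{proposition}
Let Assumptions~\ref{ass:basic} and~\ref{ass:design} hold, with valid radii. Suppose that $\mathcal B(y_\ff(u^\circ),\mu)\subset\mathcal Y$ for some $u^\circ\in\mathcal U$ and $\mu>0$. Put $\rho_0=\sqrt{c(u^\circ)}$ and $\beta=2(\bar\eta+\bar\eps\rho_0)$, and assume $\beta\le\mu$. Then \eqref{eq:minmax} with \eqref{eq:safe} is feasible, its solution satisfies $y_\ff(\check u_\ff)\in\mathcal Y$, and
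\[
\sqrt{c(\check u_\ff)}\le\sqrt{c^*}+\beta(1+\rho_0/\mu).
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:pred}, \eqref{eq:safe} implies $y_\ff(u_\ff)\in\mathcal Y$. Let $t=\beta/\mu$ and $u=(1-t)u_\ff^*+tu^\circ$. Then $\|u\|\le\rho_0$, and convexity gives $\mathcal B(y_\ff(u),\beta)\subset\mathcal Y$. This ball contains the ball in \eqref{eq:safe}, so $u$ is feasible. Since $\sqrt c$ is convex,
\[
\sqrt{c(\check u_\ff)}\le\sqrt{\cw(\check u_\ff)}\le\sqrt{\cw(u)}\le\sqrt{c(u)}+\beta\le\sqrt{c^*}+t\rho_0+\beta .\qedhere
\]
\end{proof}

\section{Conclusion}
For minimal MIMO plants with a known order bound and a long enough past window, one multisine experiment and convex optimization bound the suboptimality gap at every noise level. Without output constraints the bound is $O(\delta^2)$. On the class and range of Theorem~\ref{thm:lower}, its dependence on the noise, the amplitude, the number of outputs, the horizon and the experiment length is optimal. We do not claim optimal dependence on $m$, $n$, $\kappa$ or $M$. The numerical constants have not been optimized, and the scheme has not been tested numerically.

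\appendix
\subsection{Proof of Lemma~\ref{lem:filter}}
We use a theorem of Hal\'asz \cite{halasz}, stated for the reversed polynomial in \cite[Section 1]{totik}. For each $k\ge1$ there is a polynomial $Q$ of degree at most $k$ with $Q(0)=1$, $Q(1)=0$ and $|Q(s)|\le\ee^{2/k}$ for $|s|\le1$.

Take $k=3n$. For each nonzero eigenvalue $\lambda$ of $A$, put $\mu=\lambda^N$ and
\[
Q_\lambda(s)=\begin{cases}Q(\mu s),&|\mu|\le1,\\[1mm]
Q(s/\bar\mu)\,\dfrac{1-\mu s}{1-s/\bar\mu},&|\mu|>1,\end{cases}
\]
where $\bar\mu$ is the complex conjugate. Since $Q(1)=0$, this is a polynomial of degree at most $k$ that is divisible by $1-\mu s$, and $Q_\lambda(0)=1$. On the unit circle $|1-\mu s|=|\mu||1-s/\bar\mu|$. Hence $\hinf{Q_\lambda}\le\ee^{2/k}\max\{1,|\mu|\}$.

Let $d\le n$ be the number of nonzero eigenvalues, with multiplicity, and form $\prod_\lambda Q_\lambda(z^N)$. This product has degree at most $3nNd\le W$, is $1$ modulo $z^N$, and has norm at most $\ee^{2/3}M\le2M$. It is divisible by the real polynomial $a(z)=\det(I-zA)=\prod_\lambda(1-\lambda z)$, which has degree $d$. Taking real parts of the coefficients preserves these four properties and defines $\psi^\circ$.

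The matrix $a(z)(I-zA)^{-1}$ is polynomial of degree at most $n-1$. Therefore $\psi^\circ(z)(I-zA)^{-1}$ is polynomial of degree at most $(3nN-1)d+n-1\le W-1$, and $q^\circ=\psi^\circ h$ has degree at most $W$. A trajectory satisfies $y(z)=C(I-zA)^{-1}x_0+h(z)u(z)$. Thus $\psi^\circ y-q^\circ u=\psi^\circ C(I-zA)^{-1}x_0$, which has degree less than $W$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:excite}}
Write $F^{(k)}=F(\ee^{-\ii\omega_k})$. For $P\le t<2P$, the degree bound on $F$ gives
\[
(Fu^{\nu j})_t=\frac{\bar u}{\sqrt{2b}}\re\sum_{k=0}^{b-1}s_kF^{(jb+k)}f_\nu\,\ee^{\ii\omega_{jb+k}t}.
\]
The numbers $\ee^{\pm\ii\omega_k}$, $0\le k<P/2$, are the $P$ distinct roots of $z^P=-1$. The corresponding exponentials are orthogonal on any $P$ consecutive times, so
\[
\|(Fu^{\nu j})_{[P,2P-1]}\|^2=\frac{\bar u^2P}{4b}\sum_{k=0}^{b-1}\|F^{(jb+k)}f_\nu\|^2 .
\]
Averaging over $\nu$ yields
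\begin{equation}\label{eq:band}
\sum_{k=0}^{b-1}\|F^{(jb+k)}\|_F^2\le\frac{4b\beta^2}{\bar u^2},\qquad 0\le j<J .
\end{equation}
If $\beta=0$, the real polynomial matrix $F$ vanishes at $P>2W$ points and is zero.

Let $\xi=(\xi_0,\dots,\xi_{N-1})$ be a real input. Put $X(\omega)=\sum_t\xi_t\ee^{-\ii(t-(N-1)/2)\omega}$ and $g=\|X\|^2$. The product $F(z)\xi(z)$ has degree less than $2W+N\le P$. The discrete Parseval identity and \eqref{eq:band} give
\[
\|\mathcal T(F)\xi\|^2\le\frac2P\sum_{k<P/2}\|F^{(k)}\|^2g(\omega_k)\le\frac{4\beta^2}{J\bar u^2}\sum_{j<J}\max_{I_j}g .
\]
We bound the last sum by Gallagher's large sieve argument \cite{gallagher}. On each band,
\[
\max_{I_j}g\le\frac J\pi\int_{I_j}g+\int_{I_j}|g'| .
\]
Since $\xi$ is real, Parseval's identity gives $\int_0^\pi g=\pi\|\xi\|^2$ and $\int_0^\pi\|X'\|^2\le\pi(N/2)^2\|\xi\|^2$. By Cauchy--Schwarz, $\int_0^\pi|g'|\le\pi N\|\xi\|^2$. Hence $\sum_j\max_{I_j}g\le(J+\pi N)\|\xi\|^2$, which proves the lemma.\hfill$\square$

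\subsection{Proof of Proposition~\ref{prop:M}}
For every segment and every $W\le t<2P$, form the row $(y_{t-1},\dots,y_{t-n},u_t^\top,\dots,u_{t-n}^\top)$. Collect these rows in a tall matrix $Z$, and the corresponding values $y_t$ in a vector $Y$. Let $\widehat Z,\widehat Y$ be their measured versions.

Write $a(z)=\det(I-zA)=1+\sum_{k=1}^na_kz^k$. Then $ah$ has degree at most $n$, and $(ay-(ah)u)_t=0$ for $t\ge n$. Thus $Y=Z\vartheta$ for a vector $\vartheta$ whose first $n$ entries are $-a_1,\dots,-a_n$. Let $\hat\vartheta=\widehat Z^\dagger\widehat Y$, and form $\hat a$ from $\hat\vartheta$ in the same way. The test is
\begin{equation}\label{eq:test}
\sigma_Z:=\sigma_{\min}(\widehat Z)-\delta\sqrt{nT_J}>0 .
\end{equation}
With $\|\hat a\|_1$ the sum of the absolute values of the coefficients of $\hat a$, define
\begin{equation}\label{eq:Mbar}
\tau=\sqrt n\,\frac{\|\widehat Z\hat\vartheta-\widehat Y\|+\delta\sqrt{T_J}\|\hat a\|_1}{\sigma_Z},\qquad
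\overline M=\exp\Big(\frac N{2\pi}\int_0^{2\pi}\log\big(|\hat a(\ee^{\ii\omega})|+\tau\big)\,d\omega\Big).
\end{equation}

We have $\sigma_{\min}(Z)\ge\sigma_Z$. Each entry of $Z(\hat\vartheta-\vartheta)=Z\hat\vartheta-Y$ differs from the corresponding entry of $\widehat Z\hat\vartheta-\widehat Y$ by at most $\delta\|\hat a\|_1$. Hence $\hinf{a-\hat a}\le\sqrt n\|\hat\vartheta-\vartheta\|\le\tau$. By Jensen's formula,
\[
\log M=\frac N{2\pi}\int_0^{2\pi}\log|a(\ee^{\ii\omega})|\,d\omega\le\log\overline M\le\frac N{2\pi}\int_0^{2\pi}\log\big(|a(\ee^{\ii\omega})|+2\tau\big)\,d\omega .
\]
If $Z$ has full column rank, then \eqref{eq:test} holds for small $\delta$ and $\tau=O(\delta)$. Monotone convergence then gives $\overline M\to M$.

It remains to check the rank. A nonzero kernel vector gives a nonzero pair $(\alpha,\chi)$ of degree at most $n$, with $\alpha(0)=0$ and $(\alpha y-\chi u)_t=0$ for $t\ge W$ on every segment. Then $F=\alpha(ah)-a\chi$ satisfies $(Fu)_t=0$ for $t\ge W+n$. Lemma~\ref{lem:excite} gives $F=0$, so $\alpha h=\chi$ and $\alpha\ne0$. Cancelling the largest power of $z$ that divides $\alpha$ gives $h=\chi_1/\alpha_1$, with degrees at most $n-1$ and $\alpha_1(0)\ne0$. Since $p=1$, the observer form realizes $h$ with $n-1$ states. This contradicts minimality.\hfill$\square$

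\subsection{Proof of Theorem~\ref{thm:lower}(a) and (b)}
All implied constants below are absolute, and $\ell$ is large. It suffices to treat $m=p=1$. Indeed, let only the first input act, and multiply the scalar output and reference by the vector $(1,\dots,1)^\top/\sqrt p$. This leaves $\kappa$, $E$ and $c^*$ unchanged. Equal noise in all channels then reproduces the scalar problem at noise level $\delta\sqrt p$.

\emph{Step 1: a family of plants.} For $\omega\in\Omega=[\pi/3,2\pi/3]$ and $0<|\theta|\le1/2$, let $\zeta=\ee^{-1/\ell+\ii\omega}$ and
\[
x_{t+1}=\zeta x_t+\theta u_t/\ell,\qquad y_t=\re x_t,\qquad x_t\in\mathbb C\cong\mathbb R^2 .
\]
This plant is stable and minimal of order two. Since $\re\zeta^2\le0$, we have $|\sum_{t<K}\zeta^{2t}|\le2$ for all $K$. Therefore, for all $\xi\in\mathbb C$,
\begin{equation}\label{eq:energy}
\sum_{t<K}(\re\xi\zeta^t)^2=|\xi|^2\Big(\frac\ell4\big(1-\ee^{-2K/\ell}\big)+O(1)\Big).
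\end{equation}
Taking $K=\ell$ gives $\kappa^2\le\ee^{-2}(1+O(1/\ell))\le1$. Taking $K=r=2\ell$ shows that the least eigenvalue of $RR^\top$ is $\gtrsim\theta^2/\ell$. So a past window with $u_\pp=0$ and initial state $x$ has $E\lesssim\sqrt\ell\,|x|/|\theta|$.

Write $G=\theta G_1$, where $(G_1)_{ts}=\ell^{-1}\re\zeta^{t-s-1}$ for $t>s$ and the other entries vanish. Let $g=(\re\zeta^{\ell+t})_{0\le t<\ell}$. Then $\|G_1\|\le1$ and $\|g\|\le\sqrt\ell$. Moreover,
\[
(G_1^\top g)_s=\frac1\ell\sum_{k=0}^{\ell-2-s}\re(\zeta^k)\re(\zeta^{\ell+s+1+k})
=\Big(\frac1{2\ell}\sum_{k=0}^{\ell-2-s}\ee^{-2k/\ell}\Big)\re\zeta^{\ell+s+1}+O(1/\ell).
\]
The factor in parentheses is at least $\ee^{-2}/4$ for $s<\lfloor\ell/2\rfloor$. By \eqref{eq:energy}, $\|G_1^\top g\|\gtrsim\sqrt\ell$.

\emph{Step 2: separation of the optimal inputs.} Take $u_\pp=0$, a real initial state $x$, and $\yr=-x'g$ with $x'$ real. With $\alpha=x+x'$, we have $y^0-\yr=\alpha g$ and $c^*\le\alpha^2\ell$. The optimal input is
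\[
u^*(\theta,\alpha)=-\alpha\theta\,(I+\theta^2G_1^\top G_1)^{-1}G_1^\top g .
\]
For $0\le s\le1$ and $|\theta|\le1/2$, the derivative of $\theta/(1+\theta^2s)$ in $\theta$ is at least $12/25$. Diagonalizing $G_1^\top G_1$ gives
\begin{equation}\label{eq:sep}
\|u^*(\theta,\alpha)-u^*(\theta',\alpha)\|\gtrsim|\alpha|\,|\theta-\theta'|\sqrt\ell,\qquad \theta,\theta'\in[-\tfrac12,\tfrac12].
\end{equation}
Let $\alpha_0=c_1\rho/\sqrt\ell$, with $c_1>0$ a small absolute constant. The instance belongs to $\mathcal C(\rho)$ if $|\theta|\ge1/4$, $|x|\le\alpha_0$ and $x'=0$. It also does if $x=0$ and $x'=\alpha_0$.

Every input satisfies $c(u)-c^*\ge\|u-u^*\|^2$. Suppose that two instances, with optimal inputs $u_1^*$ and $u_2^*$, yield the same data with probability at least $1/2$ over the randomness of the design. On that event the two gaps sum to at least $\|u_1^*-u_2^*\|^2/2$. One of the expected gaps is therefore at least
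\begin{equation}\label{eq:two}
\|u_1^*-u_2^*\|^2/8 .
\end{equation}

\emph{Step 3: noise on the past window.} Take any $\omega\in\Omega$, $\theta=1/2$, $x'=0$ and $x=\pm\min\{\delta,\alpha_0\}$. Use no historical noise, and let the recent noise cancel $y_\pp$. The data coincide and the two optimal inputs are opposite. By \eqref{eq:two} and \eqref{eq:sep} with $\theta'=0$, the worst-case gap is $\gtrsim\min\{\delta^2\ell,\rho^2\}$.

\emph{Step 4: a weakly excited frequency.} The response from rest to a historical input $u$ is $\theta\re X_t$, where $X_t=\ell^{-1}\sum_{s<t}\zeta^{t-1-s}u_s$. Let $S(\omega)=\max_{t\le T}|\re X_t|$. If $|u_s|\le\bar u$, then $S\le2\bar u$.

The Carleson--Hunt inequality \cite{hunt} states that, for every finite complex sequence $(\gamma_s)$,
\[
\int_0^{2\pi}\max_t\Big|\sum_{0\le s<t}\gamma_s\ee^{-\ii\omega s}\Big|^2d\omega\lesssim\sum_s|\gamma_s|^2 .
\]
Extend $u$ by zero. For $k\ell<t\le(k+1)\ell$ we have $|X_t|\le\ell^{-1}\ee^{-k}|\sum_{s<t}\ee^{s/\ell}u_s\ee^{-\ii\omega s}|$. Hence
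\[
\int_\Omega\max_{k\ell<t\le(k+1)\ell}|X_t|^2\,d\omega\lesssim\frac{\bar u^2\ee^{-2k}}{\ell^2}\sum_{s<(k+1)\ell}\ee^{2s/\ell}\lesssim\frac{\bar u^2}{\ell}.
\]
Summing over at most $2T/\ell$ blocks gives $\int_\Omega S^2\lesssim\bar u^2T/\ell^2$. Now let $u$ be random, with amplitude at most $\bar u$. By Fubini's theorem and Markov's inequality, there is a deterministic $\omega\in\Omega$ such that $S(\omega)\le\bar s$ with probability at least $1/2$, where
\begin{equation}\label{eq:s1}
\bar s=C_1\bar u\min\{1,\sqrt T/\ell\}
\end{equation}
and $C_1$ is absolute. For the white inputs in (b), each $\re X_t$ is sub-Gaussian with variance proxy at most $2\bar u^2/\ell$. A union bound gives the same conclusion, for any $\omega\in\Omega$, with
\begin{equation}\label{eq:s2}
\bar s=C_1\bar u\sqrt{(\log T)/\ell}.
\end{equation}

\emph{Step 5: two indistinguishable plants.} Let $\tau=\min\{1/8,\delta/\bar s\}$. For an open-loop design, take the frequency from Step 4, $\theta=3/8\pm\tau$, $x=\alpha_0$ and $x'=0$. Let the historical noise be $\mp\tau\re X_t$, clipped to $[-\delta,\delta]$, and use no recent noise. The two past windows coincide. When $S(\omega)\le\bar s$, no clipping occurs and the historical data coincide as well.

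For a design with feedback, apply Step 4 to the input that it generates when all measurements are zero. Take $\theta=\pm\tau$, $x=0$ and $x'=\alpha_0$. Let the historical noise be $-y_t$, clipped to $[-\delta,\delta]$, and use no recent noise. When $S(\omega)\le\bar s$, induction on $t$ shows that both plants return only zero measurements. The past windows and the references also coincide.

In both cases, \eqref{eq:sep} and \eqref{eq:two} show that the worst-case gap is
\[
\gtrsim\rho^2\tau^2\gtrsim\rho^2\min\{1,\delta^2/\bar s^2\}.
\]
With \eqref{eq:s2} this proves (b). With \eqref{eq:s1}, averaging this bound and that of Step 3 proves (a).\hfill$\square$

\end{document}
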